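\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rloo}{\widehat R}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Leave-One-Out Estimates under Average Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If no training point can change the loss of a learning algorithm by more than $\gamma$, its risk can be estimated from the training sample to within $O(\gamma\log(1/\delta)+\sqrt{\log(1/\delta)/n})$, with probability $1-\delta$.
This is the optimal rate under uniform stability.
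Many algorithms, including bagging, are instead stable only on average over the deleted point, and which points are influential depends on the data.
We prove exponential tail bounds for the leave-one-out estimate under this weaker assumption.
If the root mean square effect of a deletion is at most $\gamma$, the optimal uniform stability rate holds for every $\delta\le\max\{\gamma,1/n\}$.
If only the $r$th power mean is bounded, with $1\le r<2$, the optimal rate has one more term, $\sqrt{\gamma^r\log(1/\delta)}$.
It follows that the out-of-bag error of a bagged predictor is within $O(\log(n/\delta)/\sqrt n)$ of its risk, for every bounded base learner, distribution, and Lipschitz loss.
The proof combines a mixture of martingales with a mean-field fixed point.
\end{abstract}

\section{Introduction}
A standard way to assess a predictor without a test set is to delete each training point in turn, retrain, and average the losses on the deleted points.
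The out-of-bag error of a random forest is an estimate of this kind \citep{breiman}.
For an arbitrary algorithm, this leave-one-out estimate can be far from the risk.
Guarantees for it therefore assume \emph{stability}, meaning that deleting a point has little effect \citep{rogers,devroye,kearns}.

The strongest guarantees assume \emph{uniform} stability, under which every point has effect at most $\gamma$.
The bound of \citet{be} was improved by \citet{fv18,fv19} and \citet{bkz}.
\citet{nna} recently obtained the deviation
\begin{equation}\label{eq:uniform}
O\left(\gamma\log(1/\delta)+\sqrt{\log(1/\delta)/n}\right)
\end{equation}
at confidence $1-\delta$, and this is optimal \citep{dewa,nnb}.
These papers treat the training error, which under uniform stability is within $\gamma$ of the leave-one-out estimate.

Uniform stability fails as soon as one point can matter a great deal.
What often survives is a bound on the \emph{average} effect of a deletion.
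Averaged assumptions suffice for second moment bounds \citep{rogers,be,kale}, but the resulting confidence intervals grow like $\delta^{-1/2}$.
\citet{as} drew attention to this divide between exponential bounds under uniform stability and polynomial bounds under weaker notions.

Existing relaxations do not reach \eqref{eq:uniform} from an average of fixed order.
\citet{kutin} allow large effects on a rare event, whose probability then enters $\delta$.
\citet{as} and \citet{yuan} use high moments of the effect of a point, which can be large when the second moment is small.
\citet{nnb} allow unequal effects and pay only their root mean square, but the bound on each point's effect must be fixed before the data are seen.
Exponential bounds for nearest neighbor rules have been obtained from their geometry \citep{devroye,celisse}.

We show that an average bound is enough.
Call an algorithm $(r,\gamma)$-stable if, for every sample and test point, the $r$th power mean of the effects of single deletions is at most $\gamma$ (Definition~\ref{def:stable}).
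Write $R$ for the risk of the trained predictor and $\Rloo$ for its leave-one-out estimate.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property.
Let $1\le r\le 2$, $0<\gamma\le1$, and $\Lambda=\min\{\frac1{2-r},\ln\frac e\gamma\}$, where $\frac10=\infty$.
For every $(r,\gamma)$-stable algorithm with losses in $[0,1]$, every distribution, and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\Rloo-R|\le C\left(\gamma\ln\frac2\delta+\sqrt{\Big(\Lambda\gamma^r+\frac1n\Big)\ln\frac2\delta}\right).
\]
\end{theorem}

For each fixed $r<2$, the bound is optimal up to a constant factor (Theorem~\ref{thm:lower}).
For $r=2$ and $\delta\le\max\{\gamma,1/n\}$ it reduces to \eqref{eq:uniform} and is again optimal.
Thus $r=2$ is the smallest exponent at which average stability is as good as uniform stability at high confidence.
For $r=2$ and larger $\delta$, our upper and lower bounds can differ by a factor of at most $O(\sqrt{\ln(e/\gamma)})$, which we do not remove.

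In \S~\ref{sec:accuracy} we derive Theorem~\ref{thm:main} from a concentration bound and apply it to the out-of-bag error.
The concentration bound is stated and explained in \S~\ref{sec:concentration}.

\subsection{Motivating Examples}
Three examples indicate what a useful notion of stability should allow and exclude.

\subsubsection*{Nearest Neighbors}
At a given test point, only $k$ deletions can change the prediction of the $k$-nearest neighbor rule, but these can change it completely.
The rule is $(r,(k/n)^{1/r})$-stable, although it has no useful uniform stability.

\subsubsection*{Bagging}
Bagging averages a base learner over random resamples of the data.
\citet{sbw} proved that the root mean square effect of a deletion is then $O(n^{-1/2})$, whatever the bounded base learner.
Uniform stability can still fail.
If the base learner reports whether some unusual observation is present, deleting that observation moves the bagged prediction by a constant.

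\subsubsection*{Rare Instability}
Let $(x,y)$ be uniform on $[0,1]\times\{\pm1\}$, and fix a small $\rho>0$.
If every training input is below $\rho^{1/n}$, the algorithm predicts the product of the training labels, under zero-one loss.
Otherwise it abstains at cost $1/2$.
Its risk is always $1/2$, and a deletion has any effect with probability at most $\rho^{1-1/n}$.
Yet with probability $\rho$ the leave-one-out estimate is $0$ or $1$.
So stability in expectation over the \emph{sample} cannot give exponential tails.

\subsection{Our condition: $(r,\gamma)$-stability}
We therefore average over the deleted point and keep the worst case over samples.
Picture the matrix whose $(i,j)$ entry is the effect of deleting point $j$ on the held-out loss at point $i$.
Uniform stability bounds each entry, whereas we bound only a norm of each row.
A whole column may be large, and the large entries may move whenever the sample changes.

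\section{Model}
Let $S=(Z_1,\dots,Z_n)$ consist of independent draws from a distribution $P$ on a measurable space $\Z$.
A \emph{sample} is any finite sequence $T$ in $\Z$.
We write $T^{-j}$ for $T$ without its $j$th entry, and $S^{-J}$ for $S$ without the entries indexed by $J\subseteq[n]$.

\subsection{Risk and Its Estimate}
We describe an algorithm by a measurable function $\ell(T,z)\in[0,1]$, the loss at $z$ after training on $T$.
It need not be symmetric in the entries of $T$.
The risk and its leave-one-out estimate are
\[
R=\int\ell(S,z)\,dP(z),\qquad \Rloo=\frac1n\sum_{i=1}^n\ell(S^{-i},Z_i).
\]

\subsection{Average Stability}
\begin{definition}\label{def:stable}
Let $r\ge1$ and $0<\gamma\le1$.
An algorithm is \textbf{$(r,\gamma)$-stable} if for every $z\in\Z$ and every sample $T$ with $n-1-1/\gamma<|T|\le n$,
\[
\frac1n\sum_{j=1}^{|T|}\big|\ell(T,z)-\ell(T^{-j},z)\big|^r\le\gamma^r.
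\]
\end{definition}
Conditions of this form appear as average sensitivity in \citet{varma} and as average-case stability in \citet{sbw}.
By Jensen's inequality, the condition weakens as $r$ decreases.
It holds for every $r$ if each deletion has effect at most $\gamma$.

\subsection{Example: Bagging}\label{sec:bagging}
Let $z=(x,y)$.
Let $\varphi(B,x)\in[0,1]$ be the prediction of an arbitrary base learner trained on $B$, averaged over any internal randomness.
A \emph{bag} from $T$ consists of $m$ uniform draws, either with replacement and $m\le n$, or without replacement and $m\le 2n/3$.
The number $m$ does not depend on $T$.

The bagged predictor $\bar\varphi(T,x)$ is the expectation of $\varphi(B,x)$ over the bag, that is, the limit of a large ensemble.
It is defined arbitrarily if $T$ is too small to supply a bag.
We set $\ell(T,z)=\psi(\bar\varphi(T,x),y)$, where $\psi$ takes values in $[0,1]$ and is $L$-Lipschitz in its first argument, with $L\ge1$.

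A bag from $T^{-j}$ is distributed as a bag from $T$ conditioned to omit $j$.
Hence $\Rloo$ is exactly the out-of-bag error.
We include the proof of the next lemma because we need it at several sample sizes.

\begin{lemma}[after \citet{sbw}]\label{lem:bag}
If $\gamma=3L/\sqrt n\le1$, the bagged predictor is $(2,\gamma)$-stable.
\end{lemma}
\begin{proof}
We have $n\ge9$, so every relevant size $t=|T|$ satisfies $t>n-1-\sqrt n/3\ge7n/9$.
Let $I_j$ indicate that $j$ is drawn, and let $\theta=\E I_j$.
Without replacement, $\theta=m/t\le6/7$.
With replacement, $1-\theta=(1-1/t)^m\ge4^{-9/7}\ge1/7$ as well.

In both cases the $I_j$ have a common nonpositive covariance.
It is at least $-\theta(1-\theta)$, so their covariance matrix has norm at most $2\theta(1-\theta)$.
Fix $x$ and put $c_j=\Cov(\varphi(B,x),I_j)$.
By Cauchy--Schwarz,
\[
\|c\|_2^2=\Cov\Big(\varphi(B,x),\sum_jc_jI_j\Big)\le\tfrac12\|c\|_2\sqrt{2\theta(1-\theta)}.
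\]
Conditioning on $I_j=0$ gives $\bar\varphi(T,x)-\bar\varphi(T^{-j},x)=c_j/(1-\theta)$.
The squares of these differences sum to at most $\theta/(2(1-\theta))\le3$.
The squared loss differences therefore sum to at most $3L^2\le n\gamma^2$.
\end{proof}

\section{Accuracy of Leave-One-Out}\label{sec:accuracy}
The probabilistic work is done by Theorem~\ref{thm:conc} in \S~\ref{sec:concentration}.
That theorem requires control of deletions from every subsample.
We arrange this by fading the loss to zero as points are removed.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $i\in[n]$ and $J\subseteq[n]\setminus\{i\}$, define
\[
f_i^J(z)=(1-\gamma|J|)_+\,\ell\big(S^{-(J\cup\{i\})},z\big).
\]
For $j\notin J\cup\{i\}$, the difference $d_j=f_i^{J\cup\{j\}}(z)-f_i^J(z)$ satisfies
\[
|d_j|\le\gamma+(1-\gamma|J|)_+\big|\ell(S^{-(J\cup\{i,j\})},z)-\ell(S^{-(J\cup\{i\})},z)\big|.
\]
The second term vanishes unless $|J|<1/\gamma$, and then Definition~\ref{def:stable} applies to $S^{-(J\cup\{i\})}$.
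The inequalities of Minkowski and H\"older give
\[
\sum_j|d_j|^r\le n(2\gamma)^r\le4n\gamma^r,\qquad \sum_j|d_j|\le2n\gamma.
\]
Since $\min\{d^2,a|d|\}\le a^{2-r}|d|^r$, the hypotheses of Theorem~\ref{thm:conc} hold with
\[
K=1+2n\gamma,\qquad \omega(a)=\min\{4n\gamma^ra^{2-r},\,2n\gamma a\}.
\]

We bound $V=\sum_{k\ge0}\omega(2^{-k})$ in two ways.
If $r<2$, a geometric series gives $V\le4n\gamma^r/(1-2^{r-2})\le8n\gamma^r/(2-r)$.
For any $r\le2$, splitting the sum at $k=\lceil\log_2(1/\gamma)\rceil$ gives
\[
V\le4n\gamma^r\lceil\log_2(1/\gamma)\rceil+4n\gamma^2\le8n\gamma^r\ln(e/\gamma).
\]
Thus $V\le8n\Lambda\gamma^r$.

With $G$ as in Theorem~\ref{thm:conc},
\[
\Rloo-R=\frac Gn+\int\frac1n\sum_{i=1}^n\big(\ell(S^{-i},z)-\ell(S,z)\big)\,dP(z).
\]
The integral is at most $\gamma$ in absolute value.
Writing $p=\ln(2/\delta)$, we conclude that with probability at least $1-\delta$,
\[
|\Rloo-R|\le\gamma+256p\Big(2\gamma+\frac1n\Big)+90\sqrt{p\Big(8\Lambda\gamma^r+\frac1n\Big)}.
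\]
If $p\le n$, then $p/n\le\sqrt{p/n}$ and the theorem follows.
If $p>n$, it follows from $|\Rloo-R|\le1$.
\end{proof}

\begin{corollary}\label{cor:rms}
Let $r\ge2$ and $\delta\le\max\{\gamma,1/n\}$.
Every $(r,\gamma)$-stable algorithm satisfies
$|\Rloo-R|=O\big(\gamma\ln(2/\delta)+\sqrt{\ln(2/\delta)/n}\big)$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $r=2$.
If $\gamma\ge1/n$, then $\delta\le\gamma$ and $\Lambda=O(\ln(2/\delta))$.
Otherwise $\Lambda\gamma^2\le\gamma\le1/n$.
\end{proof}

\begin{corollary}\label{cor:oob}
In the setting of \S~\ref{sec:bagging}, for every base learner, distribution, and $\delta\in(0,1)$, the out-of-bag error satisfies
\[
|\Rloo-R|\le\frac{C'L\ln(2n/\delta)}{\sqrt n}
\]
with probability at least $1-\delta$, where $C'$ is a universal constant.
\end{corollary}
\begin{proof}
The claim is trivial if $3L>\sqrt n$.
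Otherwise combine Lemma~\ref{lem:bag} with Theorem~\ref{thm:main}, noting that $\Lambda\le\ln n$.
\end{proof}

This covers random forests with fully grown, data-dependent trees, under losses such as absolute error or a margin loss.

\section{Concentration Bound}\label{sec:concentration}
The following is a Bernstein inequality for sums of held-out losses.
Write $m_a(d)=\min\{d^2,a|d|\}$.

\begin{theorem}\label{thm:conc}
Let $Z_1,\dots,Z_n$ be independent with law $P$.
For each $i\in[n]$ and $J\subseteq[n]\setminus\{i\}$, let $f_i^J(z)\in[0,1]$ be a measurable function of $z$ and of $(Z_j:j\notin J\cup\{i\})$.
Suppose there are a constant $K\ge1$ and a nonrandom function $\omega$ such that, for all values of the data and all $i,J,z$, the differences $d_j=f_i^{J\cup\{j\}}(z)-f_i^J(z)$, $j\notin J\cup\{i\}$, satisfy
\begin{equation}\label{eq:rows}
\sum_j|d_j|\le K,\qquad \sum_jm_a(d_j)\le\omega(a)\quad\text{for }0<a\le1.
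\end{equation}
Let $V=\sum_{k\ge0}\omega(2^{-k})$ and $G=\sum_{i=1}^n\big(f_i^\emptyset(Z_i)-\int f_i^\emptyset\,dP\big)$.
Then
\[
\E e^{\lambda G}\le\exp\big(2000\,n(1+V)\lambda^2\big)\qquad\text{for }|\lambda|\le\frac1{256K}.
\]
Consequently, with probability at least $1-\delta$,
\[
|G|\le90\sqrt{n(1+V)\ln(2/\delta)}+256K\ln(2/\delta).
\]
\end{theorem}

The next paragraphs give an informal account of the argument.
The full proof is in Appendix~\ref{app:conc}.

\paragraph{The usual multiscale approach.}
\citet{fv19} and \citet{bkz} split the sum across scales and control each scale with the bounded differences inequality.
We also telescope across scales, but \eqref{eq:rows} gives no useful bound on an individual difference.
Like \citet{nna}, we reach the exponential moment through a product of affine factors.
They bound their product by counting fixed points of a random map of the cube, which again uses a bound on every difference.

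\paragraph{A mixture of martingales.}
Give each point a level $\kappa_i$, and let $J_k$ be the set of points of level at least $k$.
Level $k\ge1$ has reference probability $\pi_k$ of order $\lambda2^{-k}$.
A point of level $k$ receives the weight
\[
w_{ik}=\pi_k+\lambda h_{ik},
\]
where $h_{ik}$ is the increment $f_i^{J_k}(Z_i)-f_i^{J_{k-1}}(Z_i)$ after clipping and centering.
Besides $Z_i$, this weight uses only points of lower level.
So for each assignment of levels, the normalized weights multiply to a martingale.
The mixture $W=\sum_\kappa\prod_iw_{i\kappa_i}$ therefore has mean one.

\paragraph{The role of the fixed point.}
If the weights did not depend on the assignment, $W$ would factor as $\prod_i(1+\lambda\sum_kh_{ik})$.
The increments would telescope, giving approximately $e^{\lambda G}$.
To handle the dependence we use the mean-field lower bound on a partition function (see \citet{wj}), which is Jensen's inequality under a product law $q$ on assignments.
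Taking $q=\pi^{\otimes n}$ loses the \emph{second moments} of the increments, and these are too large.
We instead fix the data and choose $q_i(k)$ proportional to the mean of $w_{ik}$ under $q$ itself.
With this choice, only the \emph{variances} are lost.

\paragraph{Combining the estimates.}
Under $q$, the set $J_k$ has independent memberships and density $O(\lambda2^{-k})$.
Deleting it causes a drift of $O(K\lambda2^{-k})$, which stays below the clipping threshold when $\lambda K$ is small.
The clipping error and the variance each cost $O(\lambda^2\omega(2^{1-k}))$ per point at level $k$.
Summing gives $\ln W\ge\lambda G-O(n(1+V)\lambda^2)$ for every data set.
Each estimate concerns a single $i$, which is why bounds on rows suffice.

\paragraph{Tightness.}
Each of the three terms in Theorem~\ref{thm:main} is needed.
We prove the following in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
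There is a universal $c>0$ such that for all $r\ge1$, $0<\gamma\le1$, $n\ge32$, and $0<\delta\le e^{-12}$, some distribution and some $(r,\gamma)$-stable algorithm satisfy
\[
\Pr\left[|\Rloo-R|\ge c\min\left\{1,\ \gamma\ln\frac1\delta+\sqrt{\Big(\gamma^r+\frac1n\Big)\ln\frac1\delta}\right\}\right]\ge\delta.
\]
\end{theorem}

\section{Discussion}

\subsection{Training error}
Definition~\ref{def:stable} says nothing about the training error, as the $1$-nearest neighbor rule shows.
Suppose in addition that $\frac1n\sum_i|\ell(S,Z_i)-\ell(S^{-i},Z_i)|\le\gamma$.
This holds, for example, if the supremum over $z$ can be placed inside the average in the definition.
The training error is then within $\gamma$ of $\Rloo$, so Theorem~\ref{thm:main} also bounds the usual generalization gap.

\subsection{Dependent observations}
Independence of the data enters Theorem~\ref{thm:conc} only through Lemma~\ref{lem:mean}.
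That proof needs only a $\sigma$-field $\mathcal F_i$ for each $i$ that is independent of $Z_i$, determines every $Z_j$ with $j\ne i$, and determines $f_j^J$ whenever $i\in J\cup\{j\}$.
The theorem thus applies to buffered cross-validation at separated sites of a locally dependent field.
There a deletion removes a site together with its dependence neighborhood, and \eqref{eq:rows} must hold for these block deletions.

\subsection{Future work}
The main remaining question is whether Corollary~\ref{cor:rms} holds for all $\delta$.
Under uniform stability it does, by \citet{nna}, whereas our argument pays once for each of about $\log(1/\gamma)$ scales.
We also do not know whether bagging has enough extra structure to make the tail in Corollary~\ref{cor:oob} sub-Gaussian.
Finally, our constants are too large for practical confidence intervals, and we have not tried to optimize them.

\appendix

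\section{Proof of Theorem~\ref{thm:conc}}\label{app:conc}
We begin with two estimates for deleting a random set.

\begin{lemma}\label{lem:delete}
Let $F$ be a real function on subsets of $[n]$ whose differences $d_j(J)=F(J\cup\{j\})-F(J)$ satisfy \eqref{eq:rows} for every $J$.
Let $0<a\le1$ and $0<\epsilon\le a/(8K)$.
Let $J$ contain each $j$ independently with probability $y_j\le\epsilon$.
Then
\begin{align}
\sum_j\E\,m_a\big(F(J)-F(J\setminus\{j\})\big)&\le2\epsilon\,\omega(a),\label{eq:local}\\
\E\big(|F(J)-F(\emptyset)|-a/2\big)_+&\le4\epsilon\,\omega(a)/a.\label{eq:excess}
\end{align}
\end{lemma}
\begin{proof}
Note that $\epsilon\le1/8$.
Conditioning on $J\setminus\{j\}$ shows that the $j$th term of \eqref{eq:local} equals $\frac{y_j}{1-y_j}\E\,m_a(d_j(J))$.
Since $y_j/(1-y_j)\le2\epsilon$, summing gives \eqref{eq:local}.

For \eqref{eq:excess}, let $J(t)$ have inclusion probabilities $ty_j$, for $0\le t\le1$.
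For any function $\Phi$ of sets, differentiating the multilinear expectation gives
\[
\frac d{dt}\E\,\Phi(J(t))=\sum_j\rho_j\,\E\big[\Phi(J(t)\cup\{j\})-\Phi(J(t))\big],\qquad \rho_j=\frac{y_j}{1-ty_j}\le2\epsilon.
\]
Let $\phi(x)$ equal $0$ for $x\le0$, $x^2/a$ for $0\le x\le a/2$, and $x-a/4$ for $x\ge a/2$.
Then $\phi(x)\ge(x-a/4)_+$.
Also $\phi'$ takes values in $[0,1]$ and is $(2/a)$-Lipschitz, so
\[
\phi(x+d)-\phi(x)\le\phi'(x)d+m_a(d)/a.
\]
Put $Y_t=F(J(t))-F(\emptyset)-2\epsilon Kt$.
By \eqref{eq:rows},
\[
\frac d{dt}\E\,\phi(Y_t)\le\E\Big[\phi'(Y_t)\Big(\sum_j\rho_jd_j(J(t))-2\epsilon K\Big)\Big]+\frac{2\epsilon\,\omega(a)}a\le\frac{2\epsilon\,\omega(a)}a.
\]
As $Y_0=0$ and $2\epsilon K\le a/4$, integration gives $\E(F(J)-F(\emptyset)-a/2)_+\le2\epsilon\,\omega(a)/a$.
Apply the same argument to $-F$ and add.
\end{proof}

\paragraph{The construction.}
Replacing each $f_i^J$ by $1-f_i^J$ negates $G$, so we may assume $0<\lambda\le1/(256K)$.
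Extend the notation by setting $f_i^J=f_i^{J\setminus\{i\}}$ when $i\in J$.
Then $J\mapsto f_i^J(z)$ satisfies the hypothesis on $F$ in Lemma~\ref{lem:delete}.

Fix an integer $H\ge1$.
For $1\le k\le H$, set
\[
a_k=2^{1-k},\qquad \pi_k=4\lambda a_k,\qquad \epsilon_k=32\lambda a_k\le\frac{a_k}{8K},
\]
and let $\pi_0=1-\sum_{k=1}^H\pi_k>0$.
For an assignment $\kappa\in\{0,\dots,H\}^n$, let $J_k=\{j:\kappa_j\ge k\}$.
Define
\[
D_{i1}(z)=f_i^{J_1}(z),\qquad D_{ik}(z)=f_i^{J_k}(z)-f_i^{J_{k-1}}(z)\quad(2\le k\le H).
\]
Let $X_{ik}(z)$ be the point of $[-a_k,a_k]$ nearest to $D_{ik}(z)$.
Put
\[
h_{ik}=X_{ik}(Z_i)-\int X_{ik}\,dP,\qquad w_{ik}=\pi_k+\lambda h_{ik},\qquad w_{i0}=\pi_0.
\]
These are functions of the data and of $\kappa$, with two properties:
\begin{itemize}
\item[(P1)] $w_{ik}$ does not depend on $\kappa_i$.
\item[(P2)] For $k\ge1$ we have $|h_{ik}|\le2a_k$, and hence $2\lambda a_k\le w_{ik}\le6\lambda a_k$.
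\end{itemize}
Finally, let
\[
W=\sum_{\kappa}\prod_{i=1}^nw_{i\kappa_i}(\kappa).
\]

\begin{lemma}\label{lem:mean}
$\E W=1$.
\end{lemma}
\begin{proof}
Fix $\kappa$ and choose $i$ of largest level.
For $j\ne i$, the factor $w_{j\kappa_j}$ is either constant or involves only sets $J_k$ with $k\le\kappa_j\le\kappa_i$.
All of these sets contain $i$, so the factor does not depend on $Z_i$.
The functions $X_{ik}$ do not depend on $Z_i$ either.
Integrating over $Z_i$ therefore replaces $w_{i\kappa_i}$ by $\pi_{\kappa_i}$.
Repeating with the remaining factors gives $\E\prod_iw_{i\kappa_i}=\prod_i\pi_{\kappa_i}$, and these products sum to one.
\end{proof}

For the next two lemmas the data are fixed.
The symbols $\E_q$ and $\Var_q$ refer only to a random assignment $\kappa$ with product law $q=q_1\otimes\dots\otimes q_n$.
Define
\[
\bar w_{ik}=\E_qw_{ik},\qquad N_i=\sum_{k=0}^H\bar w_{ik}=1+\lambda\sum_{k=1}^H\E_qh_{ik}.
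\]
The map $q\mapsto(\bar w_{ik}/N_i)_{i,k}$ is a continuous map from a product of simplices to itself.
By Brouwer's theorem, we may choose $q$ so that
\begin{equation}\label{eq:fixed}
q_i(k)=\bar w_{ik}/N_i\qquad\text{for all }i,k.
\end{equation}

By (P2), $|N_i-1|\le4\lambda\le1/4$, so $q_i(k)\le8\lambda a_k$ for $k\ge1$.
Hence $J_k$ contains each index independently with probability at most $16\lambda a_k$.
In particular, Lemma~\ref{lem:delete} applies with $(a,\epsilon)=(a_k,\epsilon_k)$ to $J_k$, and also to $J_{k-1}$ when $k\ge2$.

\begin{lemma}\label{lem:moments}
Let $g_i=f_i^\emptyset(Z_i)-\int f_i^\emptyset\,dP$.
For all $i$ and $1\le k\le H$,
\[
\Var_q(h_{ik})\le2048\lambda a_k\,\omega(a_k),\qquad
\Big|\sum_{l=1}^H\E_qh_{il}-g_i\Big|\le512\lambda V+2n\epsilon_H.
\]
\end{lemma}
\begin{proof}
Fix $i$ and $z$, and write $F(J)=f_i^J(z)$.
Let $X=X_{ik}(z)$, and let $X^{(j)}$ be its value when $\kappa_j$ is reset to $0$.
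Put $e_j=F(J_k)-F(J_k\setminus\{j\})$.
Define $e_j'$ in the same way from $J_{k-1}$, with $e_j'=0$ if $k=1$.
Clipping is $1$-Lipschitz and has a range of length $2a_k$, so
\[
(X-X^{(j)})^2\le\big(\min\{2a_k,|e_j|\}+\min\{2a_k,|e_j'|\}\big)^2\le4m_{a_k}(e_j)+4m_{a_k}(e_j').
\]
The Efron--Stein inequality states that $\Var_q X\le\sum_j\E_q(X-X^{(j)})^2$ whenever $X^{(j)}$ does not depend on the $j$th independent coordinate \citep[Theorem~3.1]{blm}.
With \eqref{eq:local}, it gives $\Var_qX_{ik}(z)\le16\epsilon_k\omega(a_k)$ for every $z$.
By Minkowski's inequality, $\Var_q(h_{ik})\le64\epsilon_k\omega(a_k)$, which is the first claim.

For the second claim, note that $X_{i1}=D_{i1}$.
For $k\ge2$,
\[
|X_{ik}(z)-D_{ik}(z)|=\big(|D_{ik}(z)|-a_k\big)_+\le\sum_{l\in\{k-1,k\}}\big(|F(J_l)-F(\emptyset)|-a_k/2\big)_+.
\]
By \eqref{eq:excess}, its expectation is at most $8\epsilon_k\omega(a_k)/a_k=256\lambda\omega(a_k)$.
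Moreover $\sum_kD_{ik}(z)=F(J_H)$, and $J_H$ is nonempty with probability at most $n\epsilon_H$.
Thus for every $z$,
\[
\Big|\sum_k\E_qX_{ik}(z)-f_i^\emptyset(z)\Big|\le256\lambda V+n\epsilon_H.
\]
Use this once at $z=Z_i$ and once integrated against $P$.
\end{proof}

\begin{lemma}\label{lem:lowerW}
For every value of the data, $\ln W\ge\lambda G-2000\,n(1+V)\lambda^2-2n^2\lambda\epsilon_H$.
\end{lemma}
\begin{proof}
All $q_i(k)$ are positive, so $W=\E_q\prod_i\big(w_{i\kappa_i}/q_i(\kappa_i)\big)$.
By Jensen's inequality, (P1), and \eqref{eq:fixed},
\begin{equation}\label{eq:jensen}
\ln W\ge\sum_i\sum_{k=0}^Hq_i(k)\,\E_q\ln\frac{w_{ik}}{q_i(k)}
=\sum_i\Big(\ln N_i+\sum_{k=1}^Hq_i(k)\,\E_q\ln\frac{w_{ik}}{\bar w_{ik}}\Big).
\end{equation}
We use the inequality $\ln(1+u)\ge u-u^2$ for $u\ge-2/3$.
The difference of its two sides has derivative $u(1+2u)/(1+u)$, so it suffices to check it at $u=-2/3$ and $u=0$.

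By (P2), $w_{ik}/\bar w_{ik}\ge1/3$.
Together with Lemma~\ref{lem:moments}, this gives
\[
q_i(k)\,\E_q\ln\frac{w_{ik}}{\bar w_{ik}}
\ge-\frac{\lambda^2\Var_q(h_{ik})}{N_i\bar w_{ik}}
\ge-\frac{2048\lambda^3a_k\,\omega(a_k)}{\frac34\cdot2\lambda a_k}
\ge-1366\lambda^2\omega(a_k).
\]
The same inequality and lemma give
\[
\ln N_i\ge\lambda\sum_k\E_qh_{ik}-16\lambda^2\ge\lambda g_i-512\lambda^2V-2n\lambda\epsilon_H-16\lambda^2.
\]
Substitute both bounds into \eqref{eq:jensen} and use $G=\sum_ig_i$.
\end{proof}

The conclusion of Lemma~\ref{lem:lowerW} does not involve $q$, so no measurable choice of fixed point is needed.
Exponentiating and applying Lemma~\ref{lem:mean} yields
\[
\E e^{\lambda G}\le\exp\big(2000\,n(1+V)\lambda^2+2n^2\lambda\epsilon_H\big).
\]
Letting $H\to\infty$ proves the first claim of Theorem~\ref{thm:conc}.

For the tail bound, put $v=2000\,n(1+V)$, $p=\ln(2/\delta)$, and $\lambda=\min\{\sqrt{p/v},1/(256K)\}$.
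By Markov's inequality for $e^{\lambda G}$ and $e^{-\lambda G}$, with probability at least $1-\delta$,
\[
|G|\le v\lambda+p/\lambda\le2\sqrt{vp}+256Kp.
\]
Since $2\sqrt{2000}\le90$, the proof is complete. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $p=\ln(1/\delta)\ge12$.
We give one construction for each term, and the best of the three proves the theorem.
Below, $c$ denotes a positive universal constant that may change from line to line.

\begin{lemma}\label{lem:signs}
Let the $\sigma_b$ be independent uniform signs, and suppose at least $s$ of the coefficients $x_b$ are at least $x>0$.
For each integer $1\le u\le s$,
\[
\Pr\Big[\sum_bx_b\sigma_b\ge x\sqrt{su/8}\Big]\ge e^{-3u}.
\]
\end{lemma}
\begin{proof}
Partition the indices into $u$ groups, each containing at least $s/(2u)$ of the large coefficients.
Each group sum $Y$ is symmetric and satisfies $\E Y^4\le3(\E Y^2)^2$.
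By the Paley--Zygmund inequality, $Y\ge\frac12\sqrt{\E Y^2}\ge\frac x2\sqrt{s/(2u)}$ with probability at least $3/32\ge e^{-3}$.
The groups are independent.
\end{proof}

\paragraph{The term $\sqrt{p/n}$.}
Let $P$ be uniform on $\{\pm1\}$, and let $\ell(T,z)=(1+z)/2$.
Lemma~\ref{lem:signs} with $s=n$ and $u=\min\{n,\lfloor p/4\rfloor\}$ gives $\Rloo-R\ge c\min\{1,\sqrt{p/n}\}$ with probability at least $e^{-p}$.
This settles the case $p>n$, so assume $p\le n$ from now on.

\paragraph{The term $\sqrt{p\gamma^r}$.}
We use a local version of the familiar parity counterexample to leave-one-out estimation (compare \citet{kearns}).
We may assume $k=\lfloor n\gamma^r\rfloor\ge1$, since otherwise the previous term is larger.
Let $M=\lceil4n/k\rceil\le5n/k$, and let $z=(b,y)$ be uniform on $[M]\times\{\pm1\}$.
Let $N_b(T)$ count the points of $T$ in cell $b$, and let $\sigma_b(T)$ be the product of their labels.
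Define
\[
\ell(T,(b,y))=\tfrac12\big(1+y\,\sigma_b(T)\,\one\{N_b(T)<k\}\big).
\]
A deletion matters only if it is in cell $b$ and $N_b(T)\le k$.
At most $k$ deletions do so, which proves $(r,\gamma)$-stability.
We have $R=1/2$ and
\[
\Rloo-R=\frac1{2n}\sum_bx_b\,\sigma_b(S),\qquad x_b=N_b(S)\,\one\{N_b(S)\le k\}.
\]

By Markov's inequality, a given point shares its cell with $k$ or more others with probability at most $1/4$.
A second application shows that $\sum_bx_b\ge n/2$ with probability at least $1/2$.
The cells with $x_b<k/20$ contribute at most $n/4$ to this sum.
So on this event, $s\ge n/(4k)$ cells have $x_b\ge k/20$.

Given the cells of all points, the signs of the nonempty cells are independent and uniform.
Lemma~\ref{lem:signs} with $u=\min\{s,\lfloor p/4\rfloor\}$ gives $\Rloo-R\ge c\min\{1,\sqrt{pk/n}\}$ with overall probability at least $\frac12e^{-3p/4}\ge e^{-p}$.
Finally, $k/n\ge\gamma^r/2$.

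\paragraph{The term $\gamma p$.}
We adapt the idea of \citet{dewa}, a ramp applied to one extreme feature among many, to deletions.
Let $\eta=\min\{\gamma,1/4\}$, $\tau=\lceil3n/4\rceil$, and $u=\lfloor\min\{p/3,n/8,1/\eta\}\rfloor\ge4$.
Write $\beta_x=2^{-n}\binom nx$ and $\beta=\sum_{x>\tau}\beta_x$, and set $D=\lfloor1/(2\beta)\rfloor\ge1/(4\beta)$.

Let $P$ be uniform on $\{0,1\}^D$, and now let $N_b(T)$ count the points of $T$ whose $b$th coordinate is $1$.
Define
\[
\ell(T,z)=\min\Big\{1,\ \eta\max_{b\in[D]}z_b\,(N_b(T)-\tau)_+\Big\}.
\]
Each deletion changes the loss by at most $\eta\le\gamma$.

Consider the event that one count $N_b(S)$ equals $\tau+u$ and all the others are at most $\tau$.
The ratio $\beta_{x+1}/\beta_x=(n-x)/(x+1)$ is at most $1/3$ for $x\ge\tau$.
It is at least $1/8$ for $x\le\tau+u-1\le7n/8$.
Hence $\beta\le\frac32\beta_{\tau+1}$, and the event has probability
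\[
D\beta_{\tau+u}(1-\beta)^{D-1}\ge\frac{\beta_{\tau+u}}{8\beta}\ge\frac{8^{1-u}}{12}\ge e^{-3u}\ge e^{-p}.
\]
On this event, $R=\eta u/2$ and $\Rloo=\eta(u-1)(\tau+u)/n\ge\frac34\eta(u-1)$.
Therefore $\Rloo-R\ge\eta u/16\ge c\min\{1,\gamma p\}$, where the last step uses $p\le n$. \qed

\end{document}
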